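\documentclass{article}
\usepackage{natbib}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\OP}{O_{\Prob}}
\newcommand{\oP}{o_{\Prob}}
\newcommand{\convd}{\xrightarrow{d}}
\newcommand{\hth}{\widehat\theta_n}
\newcommand{\het}{\widehat\eta_n}
\newcommand{\hu}{\widehat u_n}
\newcommand{\hga}{\widehat\gamma_n}
\newcommand{\hsi}{\widehat\sigma_n^2}
\newcommand{\post}{\widetilde\pi_n}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\head}[1]{\par\smallskip\noindent\textsc{#1.}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
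\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Exact rate of convergence of the posterior distribution\\ for piecewise linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the error in the Bernstein--von Mises theorem for a continuous two-phase linear regression with unknown break-point. For regular designs, the difference between the posterior density and its Gaussian limit, multiplied by $n^{1/4}$, converges in distribution in weighted $L^1$ to an explicit functional of a Brownian motion. It also obeys a functional law of the iterated logarithm. No Gaussian approximation improves on the order $n^{-1/4}$, whereas a correction computed from the residuals restores the order $n^{-1/2}$. The Bayes estimator and the MLE differ by a term of exact order $n^{-3/4}$. For general designs we give a sharp sufficient condition for almost sure posterior normality. The proofs rest on an exact expression of the likelihood in terms of the cumulated residuals.

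\noindent\textit{keywords:} Bernstein--von Mises theorem; rate of convergence; law of the iterated logarithm; Bayes estimator; piecewise regression.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be observed at the values $t_1,\ldots,t_n$ of an exogenous variable, with
\begin{equation}\label{eq.model}
X_i=\mu(\eta,t_i)+\xi_i,\qquad \mu(\eta,t)=\gamma\,(t-u)\one\{t\le u\},\qquad \eta=(\gamma,u).
\end{equation}
The errors $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The slope $\gamma$, the break-point $u$ and the variance $\sigma^2$ are unknown. In electricity load forecasting, $t_i$ is a temperature and $u$ is the threshold below which heating starts \citep{Bruhns}.

Our starting point is the main result of \citet[Theorem 2.2]{LPL}. It states that the posterior density, centred at the maximum likelihood estimator (MLE) and scaled by $\sqrt n$, converges in probability to a Gaussian density, in $L^1$ with polynomial weights. It assumes that the MLE stays in a compact set, and it gives no rate. The likelihood is not differentiable when $u$ equals one of the $t_i$. Following \citet{Sylwester} and \citet{Feder}, these authors deal with this by deleting the observations close to the true break-point. Later first-order results on least squares in continuous segmented models include \citet{Hansen} and \citet{HBS}.

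Posterior normality itself does not require a smooth likelihood \citep{IH,vdV}, but the known descriptions of its error do. In smooth models the leading correction has order $n^{-1/2}$ and is a polynomial multiple of the Gaussian density \citep{Johnson}; see \citet{KGB} for computable bounds and \citet{DPS} for skewed corrections. For non-smooth criteria, \citet{TangYang} obtain non-asymptotic upper bounds by empirical process methods. The Bayesian results of \citet{Shimizu} and \citet{GHH} concern regression functions with jumps, where normality holds for the regular coefficients only.

The closest precedents for the phenomenon studied here concern point estimators. Terms of relative order $n^{-1/4}$ are classical for the double exponential location model \citep[see][]{AT}, for sample quantiles \citep{Kiefer} and for $L_1$ estimators \citep{Knight97}. We borrow two ideas from that literature. The first is to write the non-smooth part of a criterion as an integral of indicator functions \citep{Knight98}. The second is to study a local process at a random location through a functional law of the iterated logarithm \citep{DM,Deheuvels}.

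In this paper we show that the observations close to the break-point produce the leading error of the Gaussian approximation, and we identify this error. For regular designs it has exact order $n^{-1/4}$. We obtain its limit distribution and its almost sure limit set. We are not aware of an earlier limit law or lower bound for this error in model \eqref{eq.model}. We also remove the compactness assumption, and we determine how much design mass may lie near the break-point if almost sure convergence is to be guaranteed.

We write $\theta=(\gamma,u,\sigma^2)$. The true value $\theta_0$ belongs to $\Theta=(\R\setminus\{0\})\times(\underline u,\overline u)\times(0,\infty)$. The log-likelihood is
\[
l_n(\theta)=-\frac n2\log(2\pi\sigma^2)-\frac{S_n(\eta)}{2\sigma^2},\qquad S_n(\eta)=\sum_{i=1}^n[X_i-\mu(\eta,t_i)]^2 .
\]
The MLE $\hth=(\het,\hsi)$ is any measurable maximiser of $l_n$ over $\Theta$, and is set to a fixed point of $\Theta$ if there is none. Let $F_n$ be the empirical distribution function of $t_1,\ldots,t_n$. The design near $u_0$ is described by
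\[
G_n(s)=F_n(u_0+s/\sqrt n),\qquad \omega_n(\delta)=\sup_{|s|\le\log n}[G_n(s+\delta)-G_n(s)],\qquad \omega_n=\omega_n(1).
\]
The first two assumptions below are in force throughout. The last two are used for the exact rate.

\head{Assumption (B1)} The $t_i$ are non-random points of $[\underline u,\overline u]$, and $\|F_n-F\|_\infty\to0$ for a distribution function $F$. This function is continuous at $u_0$, and its support contains at least two points smaller than $u_0$.

\head{Assumption (B2)} The prior has a probability density $\pi(\cdot)$ on $\Theta$, extended by zero to $\R^3$. It is continuous and positive at $\theta_0$, and $\int|\theta|^k\pi(\theta)\ud\theta<\infty$ for a given $k\ge0$.

\head{Assumption (B3)} $\|F_n-F\|_\infty=o(n^{-1/4})$, and for some $f_0>0$
\[
\sup_{|s|\le\log n}\ \sup_{0\le x\le1}\big|\sqrt n\,[G_n(s+x)-G_n(s)]-f_0x\big|\to0 .
\]

\head{Assumption (B4)} $\pi(\theta)-\pi(\theta_0)=o(|\theta-\theta_0|^{1/2})$ as $\theta\to\theta_0$.

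\head{Remark 1} The hypotheses of \citet[Theorem 2.2]{LPL} imply (B1) and (B2), by P\'olya's theorem. Under (B1),
\[
\omega_n\le\Omega_n:=G_n(1+\log n)-G_n(-\log n)\to0 .
\]
Under (B3), $\omega_n(\delta)\sim f_0\delta n^{-1/2}$ for $0<\delta\le1$, and $\Omega_n=O(n^{-1/2}\log n)$.

\head{Remark 2} Suppose that the $t_i$ are i.i.d., independent of the errors, with a density $f$ on $[\underline u,\overline u]$ that is continuous and positive at $u_0$. Then almost every design satisfies (B1) and (B3), with $f_0=f(u_0)$. Indeed, the Dvoretzky--Kiefer--Wolfowitz inequality gives the bound on $\|F_n-F\|_\infty$. For the local condition, cut the range of $s$ into $O(\log n)$ cells of fixed length $\delta$. The cell counts are binomial, with means uniformly equivalent to $f_0\delta\sqrt n$. By Bernstein's inequality and the Borel--Cantelli lemma, they are a.s.\ uniformly equivalent to their means. Now use the monotonicity of $G_n$ and let $\delta\to0$.

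\smallskip
Section \ref{sec:bayes} contains the results on the posterior distribution. They rely on the study of the MLE in Section \ref{sec:mle} and of the cumulated residuals in Section \ref{sec:res}. Section \ref{sec:disc} is a discussion. The longer proofs are in Section \ref{sec:proofs}, and the auxiliary lemmas in Section \ref{sec:tech}.

\head{Notations} We write $|\cdot|$ for Euclidean norms, $\Phi$ for the standard normal distribution function, and
\[
\ell_n=(2\log\log n)^{1/2},\qquad b_n=(\log n)^{2/3},\qquad s_n=\sqrt n(\hu-u_0),\qquad z_n=\sqrt n\,|\het-\eta_0| .
\]
The Banach space $L_k$ has the norm $\|p\|_k=\int_{\R^3}(1+|h|)^k|p(h)|\ud h$. The letters $c,C$ denote positive constants that do not depend on $n$; in pathwise arguments they may depend on the sample path. For random quantities, $O$ and $o$ hold almost surely, while $\OP$ and $\oP$ hold in probability.

\section{Bayesian rates of convergence}\label{sec:bayes}

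We first state the convergence result for general designs (Theorem \ref{th.general}) and the main result (Theorem \ref{th.main}). We then introduce the approximation from which both are derived.

\subsection{Asymptotic normality of the posterior distribution and its exact error}

Let $g(\eta,t)=(t-u,\,-\gamma)^\top\one\{t\le u\}$ and
\[
J(\eta)=\int g(\eta,t)g(\eta,t)^\top\ud F(t),\qquad I(\theta)=\diag\big(\sigma^{-2}J(\eta),\ \tfrac12\sigma^{-4}\big).
\]
Define $J_n$ and $I_n$ in the same way from $F_n$. The Fisher information $I_0=I(\theta_0)$ is positive definite by (B1), since a non-zero affine function cannot vanish at two points. Let $\post$ be the posterior density of $h=(h_1,h_2,h_3)=\sqrt n(\theta-\hth)$, and let $\varphi$ be the density of $\mathcal N(0,I_0^{-1})$.

\begin{theorem}\label{th.general}
\emph{(i)} Under (B1)--(B2), $\|\post-\varphi\|_k\to0$ in probability. The convergence is almost sure if $\omega_n\log\log n\to0$.

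\emph{(ii)} For every $\theta_0\in\Theta$ and $a>0$, there is a design satisfying (B1), with $F$ uniform on $[\underline u,\overline u]$ and $\omega_n\log\log n\to a$, such that for every prior satisfying (B2)
\[
\limsup_{n\to\infty}\|\post-\varphi\|_0>0\quad\text{a.s.}
\]
\end{theorem}

The proof is in Section \ref{sec:proofs2}. The design in (ii) satisfies all the assumptions of \citet{LPL}, the compactness assumption holding a.s.\ by Theorem \ref{th.mle}. Their theorem therefore cannot be made almost sure without a further condition.

To describe the error, set
\[
\tau^2=(I_0^{-1})_{22},\qquad \kappa=\frac{|\gamma_0|\,f_0^{1/2}\,\tau^{3/2}}{\sigma_0}.
\]
For a measurable function $w$ on $\R$ with at most linear growth, define
\[
Y_w(x)=\int_0^xw-\int_\R\Big(\int_0^yw\Big)\ud\Phi(y),\qquad (\cT w)(h)=\kappa\,\varphi(h)\,Y_w(h_2/\tau).
\]
Let $W$ be a standard two-sided Brownian motion. Let $\cK$ be the set of absolutely continuous functions $w$ on $\R$ with $w(0)=0$ and $\int_\R(w')^2\le1$.

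\begin{theorem}\label{th.main}
Assume (B1)--(B4).

\emph{(i)} In $\R^3\times L_k$,
\[
\Big(\sqrt n(\hth-\theta_0),\ n^{1/4}(\post-\varphi)\Big)\convd(\zeta,\ \cT W),
\]
where $\zeta\sim\mathcal N(0,I_0^{-1})$ is independent of $W$.

\emph{(ii)} Almost surely, the sequence $n^{1/4}\ell_n^{-1}(\post-\varphi)$ is relatively compact in $L_k$, and its set of limit points is $\cT\cK$.

In particular, for $0\le j\le k$, the distance $D_{n,j}=\int|h|^j|\post(h)-\varphi(h)|\ud h$ satisfies
\begin{align}
n^{1/4}D_{n,j}&\convd\int|h|^j|\cT W(h)|\ud h,\label{eq.law}\\
\limsup_{n\to\infty}\frac{n^{1/4}D_{n,j}}{\sqrt{2\log\log n}}&=\max_{w\in\cK}\int|h|^j|\cT w(h)|\ud h\quad\text{a.s.},\label{eq.lil}
\end{align}
and both right-hand sides are (a.s.) positive and finite.
\end{theorem}

The theorem of \citet{LPL} is the statement $D_{n,j}=\oP(1)$. For $j=0$ the limit in \eqref{eq.law} is $\kappa\int|Y_W|\ud\Phi$. It does not involve the prior, and it depends on the design and on $\theta_0$ only through $\kappa$.

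\subsection{Tilted Gaussian approximation}

Let $r_i=X_i-\mu(\het,t_i)$ be the residuals and $R_n(v)=\sum_{i\le n}r_i\one\{t_i\le v\}$ their cumulated sum. Let $\psi(x)=x-1-\log x$. The following identities take the place of a Taylor expansion.

\begin{lemma}\label{lem.identity}
Whenever the maximum of $l_n$ is attained, we have for every $\theta\in\Theta$
\begin{align}
l_n(\theta)-l_n(\hth)&=-\frac n2\,\psi\Big(\frac{\hsi}{\sigma^2}\Big)-\frac{S_n(\eta)-S_n(\het)}{2\sigma^2},\label{eq.id1}\\
S_n(\eta)-S_n(\het)&=\sum_{i=1}^n[\mu(\eta,t_i)-\mu(\het,t_i)]^2+2\gamma\int_{\hu}^uR_n(v)\ud v.\label{eq.id2}
\end{align}
Moreover $|R_n(\hu)|\le|R_n(\hu)-R_n(\hu-)|$.
\end{lemma}

\begin{proof}
The equality $\hsi=S_n(\het)/n$ gives \eqref{eq.id1}. Differentiating $S_n$ in $\gamma$ gives $\sum r_i(\hu-t_i)_+=0$. Since
\[
\mu(\eta,t)=-\gamma(\hu-t)_+-\gamma\int_{\hu}^u\one\{t\le v\}\ud v,
\]
we get $\sum r_i[\mu(\eta,t_i)-\mu(\het,t_i)]=-\gamma\int_{\hu}^uR_n$. Expanding the squares yields \eqref{eq.id2}. Finally, take $\gamma=\hga$ in \eqref{eq.id2} and let $u\to\hu$ from either side. The sum of squares is $O((u-\hu)^2)$, so minimality forces $\hga R_n(\hu-)\le0\le\hga R_n(\hu)$.
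\end{proof}

On the scale of $h$, the integral in \eqref{eq.id2} leads to
\[
V_n(x)=n^{-1/2}R_n(\hu+x/\sqrt n),\qquad H_n(x)=-\frac{\hga}{\hsi}\int_0^xV_n,\qquad v_n=\sup_{|x|\le b_n}\frac{|V_n(x)|}{1+|x|}.
\]
Let $\varphi_n$ be the density of $\mathcal N(0,I_n(\hth)^{-1})$, with $\varphi_n=\varphi$ if $I_n(\hth)$ is singular. The tilted approximation is the probability density
\[
p_n(h)\propto\varphi_n(h)\exp H_n(h_2).
\]
It is computed from the data alone. Let $H_n^\circ$ be defined like $H_n$, with $V_n\one_{[-b_n,b_n]}$ in place of $V_n$. We regard both as functions of $h$ through $h_2$. Let $9\lambda$ be the smallest eigenvalue of $I_0$, and set
\[
e_n=\int_{|h|\le b_n}\big|\pi(\hth+h/\sqrt n)-\pi(\theta_0)\big|\,e^{-\lambda|h|^2}\ud h .
\]
By Theorem \ref{th.mle} and Lemma \ref{lem.linear} below, $e_n\to0$ a.s., and for every $m\ge0$
\begin{equation}\label{eq.info}
|I_n(\hth)-I_0|+\|\varphi_n-\varphi\|_m=O\big(\|F_n-F\|_\infty+\Omega_n+|\hth-\theta_0|\big)=o(1).
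\end{equation}

\begin{proposition}\label{prop.tilt}
Under (B1)--(B2), the following holds on almost every sample path. Along any subsequence on which, for some constant $C$ and some $\varepsilon_n\to0$,
\begin{equation}\label{eq.star}
|V_n(x)|\le C+\varepsilon_n|x|\qquad(|x|\le b_n),
\end{equation}
we have $\varphi_n(h)e^{H_n(h_2)}\le C'e^{-3\lambda|h|^2}$ for all $h$ and large $n$, and
\begin{equation}\label{eq.tilt1}
\|\post-p_n\|_k=O(\omega_n+n^{-1/2}+e_n).
\end{equation}
Along any subsequence on which $v_n\to0$, condition \eqref{eq.star} holds and
\begin{equation}\label{eq.tilt2}
\Big\|p_n-\varphi_n-\varphi_n\Big(H_n^\circ-\int H_n^\circ\varphi_n\Big)\Big\|_k=O(v_n^2+n^{-1}).
\end{equation}
\end{proposition}

The proof, in Section \ref{sec:proofs2}, applies Lemma \ref{lem.identity} separately on $|h|\le b_n$ and on its complement. A first consequence is a rate for every design.

\begin{corollary}\label{cor.rates}
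Assume (B1)--(B2) and $\pi(\theta)-\pi(\theta_0)=O(|\theta-\theta_0|)$ as $\theta\to\theta_0$. Then
\[
\|\post-\varphi_n\|_k=\OP(\omega_n^{1/2}+n^{-1/2}),\qquad \|\post-p_n\|_k=\OP(\omega_n+n^{-1/2}).
\]
In particular, $\|\post-p_n\|_k=\OP(n^{-1/2})$ under (B3).
\end{corollary}

\begin{proof}
Theorem \ref{th.mle} gives $e_n=\OP(n^{-1/2})$, and Lemma \ref{lem.compare} gives $v_n=\OP(\omega_n^{1/2})$. Every subsequence thus has a further subsequence along which $v_n\to0$ a.s. Hence \eqref{eq.tilt1} and \eqref{eq.tilt2} hold for the whole sequence with $\OP$ in place of $O$. It remains to note that $|H_n^\circ(x)|\le Cv_n(1+|x|)^2$.
\end{proof}

\subsection{From the tilted approximation to the exact error}

\begin{proof}[Proof of Theorem \ref{th.main}]
Define
\begin{equation}\label{eq.Wn}
W_n(x)=-\sign(\gamma_0)\,\frac{n^{1/4}V_n(\tau x)}{\sigma_0\sqrt{f_0\tau}}\,\one\{|\tau x|\le b_n\}.
\end{equation}
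Then $n^{1/4}H_n^\circ(h_2)=\kappa_n\int_0^{h_2/\tau}W_n$, where $\kappa_n=\kappa\,\hga\sigma_0^2/(\gamma_0\hsi)\to\kappa$ a.s. By Theorem \ref{th.res}, $n^{1/4}v_n$ is both $\OP(1)$ and $O(\ell_n)$. Proposition \ref{prop.tilt} therefore applies to the whole sequence. By \eqref{eq.info} and (B3), $\|\varphi_n-\varphi\|_{k+2}=o(n^{-1/4})$. By (B4),
\[
e_n=o(n^{-1/4})\,\big(1+\sqrt n|\hth-\theta_0|\big)^{1/2}.
\]
Since $h_2/\tau$ is standard normal under $\varphi$, we obtain
\begin{equation}\label{eq.reduction}
\big\|n^{1/4}(\post-\varphi)-\cT W_n\big\|_k=O\big(n^{1/4}(e_n+v_n^2)\big)+o(1+n^{1/4}v_n).
\end{equation}
By Theorem \ref{th.mle}, $\sqrt n|\hth-\theta_0|$ is both $\OP(1)$ and $O(\ell_n)$. The right-hand side of \eqref{eq.reduction} is thus both $\oP(1)$ and $o(\ell_n)$.

The linear map $\cT$ satisfies $\|\cT w\|_k\le C\sup_x|w(x)|/(1+|x|)^2$. Hence, for $A\ge1$,
\begin{equation}\label{eq.trunc}
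\|\cT W_n-\cT(W_n\one_{[-A,A]})\|_k\le Cn^{1/4}v_n/A .
\end{equation}
Also $\cT(W\one_{[-A,A]})\to\cT W$ a.s.\ as $A\to\infty$. Part (i) now follows from Theorem \ref{th.res}(i), the continuous mapping theorem and the usual approximation argument \citep[Theorem 3.2]{Billingsley}.

By \eqref{eq.trunc}, if $W_n/\ell_n\to w$ locally uniformly along a subsequence, then $\cT W_n/\ell_n\to\cT w$ in $L_k$ along it. Part (ii) thus follows from Theorem \ref{th.res}(ii). Finally, $p\mapsto\int|h|^j|p|$ is a continuous norm on $L_k$, and $\cT w=0$ only if $w=0$ almost everywhere. This gives the last assertions.
\end{proof}

The order $n^{-1/4}$ is not due to the choice of centring or covariance. Let $\mathcal G$ be the set of all Gaussian densities on $\R^3$.

\begin{corollary}\label{cor.best}
Under (B1)--(B4),
\[
n^{1/4}\inf_{p\in\mathcal G}\|\post-p\|_0\convd\kappa\min_{a_1,a_2\in\R}\int\big|Y_W(x)-a_1x-a_2(x^2-1)\big|\ud\Phi(x),
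\]
and the limit is a.s.\ positive.
\end{corollary}

\begin{proof}
Parametrise $\mathcal G$ by the mean and the covariance, shifted so that $\vartheta=0\in\R^9$ corresponds to $\varphi$. This parametrisation is differentiable at $0$ in $L_0$. Its derivative is injective, with range
\[
\mathcal Q=\Big\{Q\varphi:\ Q\text{ a polynomial of degree at most }2,\ \int Q\varphi=0\Big\}.
\]
Moreover, convergence of Gaussian densities to $\varphi$ in $L_0$ forces $\vartheta\to0$.

Let $q$ range over a bounded subset of $L_0$. An element of $\mathcal G$ that is at least as close as $\varphi$ to $\varphi+\varepsilon q$ lies within $O(\varepsilon)$ of $\varphi$, and so has $|\vartheta|=O(\varepsilon)$. A closest point to $q$ in $\mathcal Q$ has norm at most $2\|q\|_0$. Differentiability then gives
\[
\varepsilon^{-1}\dist(\varphi+\varepsilon q,\mathcal G)-\dist(q,\mathcal Q)\to0\qquad(\varepsilon\downarrow0),
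\]
uniformly in $q$. By Theorem \ref{th.main}(i), the required limit is $\dist(\cT W,\mathcal Q)$.

By Jensen's inequality we may replace $Q$ by its conditional expectation given $h_2$ under $\varphi$. This is a centred polynomial of degree at most two in $h_2$, which gives the formula. The minimum is attained, and it is positive because $Y_W'=W$ is a.s.\ not affine.
\end{proof}

\citet[Corollary 2.4]{LPL} state that the posterior mean $\widetilde\theta_n$ satisfies $\widetilde\theta_n-\hth=\oP(n^{-1/2})$. The exact behaviour is as follows.

\begin{corollary}\label{cor.bayes}
Assume (B1)--(B4) with $k\ge1$. Let $\beta^2=(\sqrt2-1)/\sqrt\pi$ and $\mathbf a=\beta\kappa\tau^{-1}I_0^{-1}(0,1,0)^\top$. Then
\[
\Big(\sqrt n(\hth-\theta_0),\ n^{3/4}(\widetilde\theta_n-\hth)\Big)\convd(\zeta,\ \zeta_0\,\mathbf a),
\]
where $\zeta_0\sim\mathcal N(0,1)$ is independent of $\zeta$. Almost surely, the sequence $n^{3/4}\ell_n^{-1}(\widetilde\theta_n-\hth)$ is bounded, and its set of limit points is $\{x\mathbf a:|x|\le1\}$.
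\end{corollary}

\begin{proof}
We have $\sqrt n(\widetilde\theta_n-\hth)=\int h(\post-\varphi)$, and $p\mapsto\int hp$ is continuous on $L_k$. Under $\varphi$, the conditional mean of $h$ given $h_2$ is $\tau^{-2}h_2I_0^{-1}(0,1,0)^\top$. Integration by parts gives $\int xY_w\ud\Phi=\int w\ud\Phi$. Hence
\[
\int h\,\cT w(h)\ud h=\beta^{-1}\mathbf a\int w\ud\Phi .
\]
Next, $\int w\ud\Phi=\int\sign(y)\Phi(-|y|)\ud w(y)$, both for $w\in\cK$ and for $w=W$. Two integrations by parts give $2\int_0^\infty\Phi(-y)^2\ud y=\beta^2$. So $\int W\ud\Phi\sim\mathcal N(0,\beta^2)$, and $\int w\ud\Phi$ ranges over $[-\beta,\beta]$ as $w$ ranges over $\cK$. Theorem \ref{th.main} concludes the proof.
\end{proof}

\section{Strong consistency of the MLE without compactness}\label{sec:mle}

The asymptotic normality of the MLE is known \citep{Feder,LPL}. We need in addition some pathwise bounds, for the maximiser over all of $\Theta$. Set
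\begin{gather*}
Z_n=n^{-1/2}\sum_{i=1}^n\xi_i\,g(\eta_0,t_i),\qquad Z_n^\sigma=n^{-1/2}\sum_{i=1}^n(\xi_i^2-\sigma_0^2),\\
M_n(s)=n^{-1/2}\sum_{i=1}^n\xi_i\big[\one\{t_i\le u_0+s/\sqrt n\}-\one\{t_i\le u_0\}\big].
\end{gather*}
The size of the local noise $M_n$ is measured by
\[
m_n=\sup_{|s|\le2b_n}\frac{|M_n(s)|}{1+|s|},\qquad \osc_n(\delta)=\sup_{|s|,|s'|\le2b_n,\ |s-s'|\le\delta}|M_n(s)-M_n(s')| .
\]

\begin{theorem}\label{th.mle}
Assume (B1).

\emph{(i)} Almost surely, $l_n$ attains its maximum for large $n$, and $\sqrt n|\hth-\theta_0|=O(\sqrt{\log n})$. There is a non-random $C_0$ such that a.s., for large $n$,
\begin{equation}\label{eq.zn}
z_n\le C_0\Big(|Z_n|+\sup_{|s|\le z_n}|M_n(s)|\Big).
\end{equation}

\emph{(ii)} $\sqrt n(\hth-\theta_0)=(J(\eta_0)^{-1}Z_n,\ Z_n^\sigma)+\oP(1)\convd\mathcal N(0,I_0^{-1})$.

\emph{(iii)} If $\omega_n\log\log n\to0$, then a.s.\ $z_n\le2C_0|Z_n|+o(1)$ and $\sqrt n|\hth-\theta_0|=O(\ell_n)$.
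\end{theorem}

The proof rests on a global lower bound for $S_n$ (Lemma \ref{lem.global}). It is given in Section \ref{sec:proofs3}.

\section{Asymptotic distribution of the cumulated residuals}\label{sec:res}

We first compare $V_n$ with the local noise seen from the random point $s_n$. We then derive its limit distribution and its almost sure limit set.

\begin{lemma}\label{lem.compare}
Under (B1), a.s.\ $\sup_{x\in\R}|V_n(x)|=O(\sqrt{\log n})$, and for large $n$ and $|x|\le b_n$
\begin{align}
\big|V_n(x)-V_n(0)-M_n(s_n+x)+M_n(s_n)\big|&\le Cz_n\omega_n(1+|x|),\label{eq.comp1}\\
|V_n(0)|&\le|M_n(s_n)-M_n(s_n-)|+Cz_n\omega_n.\label{eq.comp2}
\end{align}
Consequently $v_n=O(\osc_n(1)+z_n\omega_n)$ and $v_n=\OP(\omega_n^{1/2})$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.linear}, $|r_i-\xi_i|\le Cz_n/\sqrt n$. By Lemma \ref{lem.max}(i) and the Borel--Cantelli lemma, $\sup_v|\sum_{i\le n}\xi_i\one\{t_i\le v\}|=O(\sqrt{n\log n})$. With Theorem \ref{th.mle}(i), this gives the first claim.

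For large $n$ we have $|s_n|\le z_n\le b_n$. The sum defining $V_n(x)-V_n(0)$ then has at most $n\omega_n(1+|x|)$ terms, which gives \eqref{eq.comp1}. Letting $x\uparrow0$ and using the last assertion of Lemma \ref{lem.identity} gives \eqref{eq.comp2}.

These two bounds imply $v_n=O(\osc_n(1)+z_n\omega_n)$ and $v_n=O((1+z_n)(m_n+\omega_n))$. Finally, $z_n=\OP(1)$ by Theorem \ref{th.mle}(ii), and $m_n=\OP(\omega_n^{1/2})$ by Lemma \ref{lem.max}(ii).
\end{proof}

\begin{theorem}\label{th.res}
Assume (B1) and (B3), and let $W_n$ be given by \eqref{eq.Wn}.

\emph{(i)} We have $n^{1/4}v_n=\OP(1)$. For every $A>0$, $(\sqrt n(\hth-\theta_0),W_n)\convd(\zeta,W)$ in $\R^3\times D[-A,A]$, with $\zeta$ and $W$ independent.

\emph{(ii)} Almost surely, $n^{1/4}v_n=O(\ell_n)$, the sequence $W_n/\ell_n$ is relatively compact for locally uniform convergence, and its set of limit points is $\cK$.
\end{theorem}

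The proof is in Section \ref{sec:proofs4}. Part (ii) follows the scheme of \citet{Strassen} and \citet{Finkelstein}. The additional difficulty is that $s_n$ is unbounded and depends on the same errors as $M_n$. For the upper bound we take a union over $O(\log\log n)$ possible positions of $s_n$, which does not affect the constant. For the lower bound we select times at which $s_n$ is close to zero.

\section{Discussion}\label{sec:disc}

Model \eqref{eq.model} is regular to first order but not to second order. For a regular design, about $\sqrt n$ observations fall in the region where the posterior of $u$ concentrates. Each one changes the slope of the rescaled log-likelihood by a centred amount of order $n^{-1/2}$. Together they produce a Brownian term of order $n^{-1/4}$. No Gaussian density absorbs this term (Corollary \ref{cor.best}), but it can be read from the residuals and corrected for (Corollary \ref{cor.rates}).

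These are among the observations that the method of \citet{Sylwester} deletes. In \citet{LPL}, equation (2.10) of the arXiv version treats the full posterior as a translate of the posterior obtained after deletion. The two are built from different likelihoods, so this identity does not hold in general. We use no result of that paper, and Theorem \ref{th.general}(i) gives an independent proof of its main statement.

Corollary \ref{cor.bayes} also bears on the choice of estimator. Suppose that its assumptions hold for $\pi$-almost every $\theta_0$. Under the joint law of $\theta$ and the data, $\E(\hu-u)^2-\E(\widetilde u_n-u)^2=\E(\hu-\widetilde u_n)^2$. Fatou's lemma then gives
\[
\liminf_{n\to\infty}n^{3/2}\big[\E(\hu-u)^2-\E(\widetilde u_n-u)^2\big]\ge\beta^2\int\kappa(\theta)^2\tau(\theta)^2\pi(\theta)\ud\theta>0 .
\]
The excess Bayes risk of the MLE is thus at least of order $n^{-3/2}$, against the usual $n^{-2}$ of smooth models.

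Our results concern Gaussian errors, a single break-point and a fixed $\theta_0$. The exact rate requires (B3) and (B4), which are not needed for convergence alone. The constant in \eqref{eq.lil} is given in variational form, and we have no closed expression for it.

\section{Extensive proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:bayes}}\label{sec:proofs2}

\begin{proof}[Proof of Proposition \ref{prop.tilt}]
Fix a path on which the almost sure conclusions of Theorem \ref{th.mle}(i) and Lemmas \ref{lem.compare} and \ref{lem.global} hold. Take $n$ large in the given subsequence. Write $\theta=\hth+h/\sqrt n$ and $\Lambda_n(h)=l_n(\theta)-l_n(\hth)$. Then $\post$ is proportional to
\[
q_n(h)=\varphi_n(0)\,\frac{\pi(\theta)}{\pi(\theta_0)}\,e^{\Lambda_n(h)},
\]
with $q_n(h)=0$ if $\theta\notin\Theta$. By \eqref{eq.info}, $\varphi_n(h)\le Ce^{-4\lambda|h|^2}$. We also have
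\begin{equation}\label{eq.Hbound}
|H_n(h_2)|\le C+\lambda|h|^2\qquad(h\in\R^3).
\end{equation}
For $|h|\le b_n$ this follows from \eqref{eq.star}. For $|h|>b_n$ it follows from $|H_n(h_2)|\le C|h|\sqrt{\log n}$ and $\sqrt{\log n}=o(b_n)$. Hence $\varphi_ne^{H_n}\le Ce^{-3\lambda|h|^2}$ and $\int\varphi_ne^{H_n}\ge c$.

\head{Step 1: the region $|h|>b_n$}
Both terms on the right of \eqref{eq.id1} are non-positive. Suppose first that $|h_3|>b_n/2$. The function $\psi$ is monotone on each side of $1$, and $\psi(x)\sim(x-1)^2/2$ at $1$. So the first term is at most $-cb_n^2$.

Otherwise $\sigma^2\le2\sigma_0^2$ and $\sqrt n|\eta-\eta_0|\ge b_n/2-z_n\ge b_n/4$. Lemma \ref{lem.global} then gives
\[
S_n(\eta)-S_n(\het)\ge S_n(\eta)-S_n(\eta_0)\ge cb_n^2 .
\]
In both cases $\Lambda_n(h)\le-cb_n^2$. By (B2),
\[
\int_{|h|>b_n}(1+|h|)^kq_n(h)\ud h\le Cn^{(k+3)/2}e^{-cb_n^2}=O(n^{-1}).
\]
The same integral with $\varphi_ne^{H_n}$ in place of $q_n$ is also $O(n^{-1})$.

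\head{Step 2: the region $|h|\le b_n$}
Here $\theta\in\Theta$, and uniformly in $h$
\[
\frac n2\,\psi\Big(\frac{\hsi}{\sigma^2}\Big)=\frac{h_3^2}{4\widehat\sigma_n^4}+O(n^{-1/2}|h|^3),\qquad
\Big|\frac1{\sigma^2}-\frac1{\hsi}\Big|+\Big|\frac\gamma{\sigma^2}-\frac{\hga}{\hsi}\Big|=O(n^{-1/2}|h|).
\]
Apply \eqref{eq.quad} with $\bar\eta=\het$ to the sum in \eqref{eq.id2}, and note that $\int_{\hu}^uR_n=\int_0^{h_2}V_n$. This yields
\[
\Lambda_n(h)=-\tfrac12h^\top I_n(\hth)h+H_n(h_2)+\rho_n(h),
\]
where
\[
|\rho_n(h)|\le C\Big(n^{-1/2}|h|^3+|h|^2|G_n(s_n+h_2)-G_n(s_n)|+n^{-1/2}|h|\,|H_n(h_2)|\Big).
\]
The increment of $G_n$ is at most $\omega_n(1+|h|)$, and also at most $\Omega_n$. With \eqref{eq.Hbound} we get the two bounds
\begin{align*}
|\rho_n(h)|&\le C(n^{-1/2}+\omega_n)(1+|h|)^3,\\
|\rho_n(h)|&\le C(n^{-1/2}b_n+\Omega_n)(1+|h|)^2\le1+\lambda|h|^2 .
\end{align*}
The prior is bounded on this region, and $|e^x-1|\le|x|e^{|x|}$. Therefore
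\[
|q_n(h)-\varphi_n(h)e^{H_n(h_2)}|\le Ce^{-2\lambda|h|^2}\Big(|\pi(\theta)-\pi(\theta_0)|+(n^{-1/2}+\omega_n)(1+|h|)^3\Big).
\]

\head{Step 3: conclusion}
Steps 1 and 2 give $\|q_n-\varphi_ne^{H_n}\|_k=O(\omega_n+n^{-1/2}+e_n)=o(1)$. Since $\int\varphi_ne^{H_n}\ge c$ and $\|\varphi_ne^{H_n}\|_k\le C$, normalising both functions gives \eqref{eq.tilt1}.

Now suppose that $v_n\to0$. Then \eqref{eq.star} holds with $\varepsilon_n=v_n$. We have $|H_n^\circ|\le Cv_n(1+|h|)^2$ everywhere, and $H_n=H_n^\circ$ on $|h|\le b_n$. The inequality $|e^x-1-x|\le x^2e^{|x|}$ on that region, and Gaussian tails outside it, give
\[
\|\varphi_ne^{H_n}-\varphi_n(1+H_n^\circ)\|_k=O(v_n^2+n^{-1}).
\]
In particular $\int\varphi_ne^{H_n}=1+\int H_n^\circ\varphi_n+O(v_n^2+n^{-1})$, where $\int H_n^\circ\varphi_n=O(v_n)$. Dividing proves \eqref{eq.tilt2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.general}]
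\textsc{Part (i).} By Proposition \ref{prop.tilt} and \eqref{eq.info}, a.s.\ $\|\post-\varphi\|_k\to0$ along every subsequence on which $v_n\to0$. Lemma \ref{lem.compare} gives $v_n=\oP(1)$, and convergence in probability follows by extracting subsequences. If $\omega_n\ell_n^2\to0$, then $\osc_n(1)\to0$ by Lemma \ref{lem.max}(iii), and $z_n\omega_n\to0$ by Theorem \ref{th.mle}(iii). So $v_n\to0$ a.s.

\head{Part (ii)}
By Remark 2, there is a design that satisfies (B1) and (B3) with $F$ uniform and never takes the value $u_0$. Choose a set of integers $\mathcal A$ with $\#(\mathcal A\cap[1,n])\sim an/\log\log n$, and replace $t_i$ by $u_0$ for $i\in\mathcal A$. The new design satisfies (B1) with the same $F$, and $\omega_n\log\log n\to a$.

Let $\Xi_n=n^{-1/2}\sum_{i\in\mathcal A,\,i\le n}\xi_i$, the jump of $M_n$ at $0$. By Lemma \ref{lem.max}(iii), $|\Xi_n|\le\osc_n(1)=O(1)$. Only $O(\sqrt n\log n)$ indices outside $\mathcal A$ contribute to $M_n$ on $[-2b_n,2b_n]$. Lemma \ref{lem.max}(i) and the Borel--Cantelli lemma therefore give
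\begin{equation}\label{eq.atom}
\sup_{|s|\le2b_n}\big|M_n(s)+\Xi_n\one\{s<0\}\big|\to0\quad\text{a.s.}
\end{equation}

Let $n_j=j^j$. Let $\Xi_j^\circ$ be the part of $\Xi_{n_j}$ that comes from the indices $i>n_{j-1}$. Its variance is equivalent to $a\sigma_0^2/\log\log n_j$. The events $E_j=\{\Xi_j^\circ\ge\sigma_0\sqrt a\}$ thus have probabilities $(j\log j)^{-1/2+o(1)}$, which are not summable. The difference $\Xi_{n_j}-\Xi_j^\circ$ is centred Gaussian with variance $O(1/j)$, so it tends to zero a.s.

By Lemma \ref{lem.blocks} and \eqref{eq.atom}, there is a.s.\ a subsequence along which $Z_n$ is bounded and $\liminf\Xi_n\ge\sigma_0\sqrt a$. Along it $z_n$ is bounded, by \eqref{eq.zn} and \eqref{eq.atom}, and so is $V_n(0)$, by \eqref{eq.comp2}. After a further extraction we may assume that
\[
\Xi_n\to y>0,\qquad s_n\to s_\infty,\qquad V_n(0)+\Xi_n\one\{s_n<0\}\to y_0 .
\]
By \eqref{eq.comp1} and \eqref{eq.atom}, uniformly in $|x|\le b_n$,
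\[
V_n(x)=y_0-y\one\{s_n+x<0\}+o(1)(1+|x|).
\]
Hence \eqref{eq.star} holds, and $H_n$ converges pointwise to a continuous piecewise linear function $H$ whose slope changes at $-s_\infty$. By Proposition \ref{prop.tilt} and dominated convergence, $\post$ converges in $L_0$ along this subsequence to the density proportional to $\varphi(h)e^{H(h_2)}$. This density differs from $\varphi$.
\end{proof}

\subsection{Proofs of Section \ref{sec:mle}}\label{sec:proofs3}

\begin{proof}[Proof of Theorem \ref{th.mle}]
Write $d_\eta(t)=\mu(\eta,t)-\mu(\eta_0,t)$, so that
\begin{equation}\label{eq.Sdiff}
S_n(\eta)-S_n(\eta_0)=\sum_{i=1}^nd_\eta(t_i)^2-2\sum_{i=1}^n\xi_id_\eta(t_i).
\end{equation}

\head{Part (i)}
By Lemma \ref{lem.global}, a.s.\ for large $n$, $S_n(\eta)>S_n(\eta_0)$ whenever $|\eta-\eta_0|>C\sqrt{\log n/n}$. The continuous function $S_n$ thus attains its minimum, and every minimiser lies within that distance of $\eta_0$. The same lemma gives $0\le S_n(\eta_0)-S_n(\het)\le C\log n$, whence
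\begin{equation}\label{eq.sigma}
\sqrt n(\hsi-\sigma_0^2)=Z_n^\sigma+O(n^{-1/2}\log n).
\end{equation}
The classical law of the iterated logarithm gives $Z_n^\sigma=O(\ell_n)$. This proves existence and the rate. By \eqref{eq.ident}, \eqref{eq.Sdiff} and \eqref{eq.noise}, for large $n$,
\[
cz_n^2\le\sum_id_{\het}(t_i)^2\le2\sum_i\xi_id_{\het}(t_i)\le Cz_n\Big(|Z_n|+\sup_{|s|\le z_n}|M_n(s)|\Big),
\]
with non-random $c$ and $C$. This is \eqref{eq.zn}.

\head{Part (ii)}
For large $n$, the supremum in \eqref{eq.zn} is at most $(1+z_n)m_n$. Since $m_n=\oP(1)$ by Lemma \ref{lem.max}(ii), we get $z_n=\OP(1)$. Put $J=J(\eta_0)$ and $y_n=J^{-1}Z_n=\OP(1)$. By \eqref{eq.Sdiff} and Lemma \ref{lem.linear}, uniformly over bounded sets of $y$,
\[
S_n(\eta_0+y/\sqrt n)-S_n(\eta_0)=(y-y_n)^\top J(y-y_n)-y_n^\top Jy_n+\oP(1).
\]
Comparing the values at $y=\sqrt n(\het-\eta_0)$ and at $y=y_n$ shows that these points differ by $\oP(1)$. With \eqref{eq.sigma}, this gives the expansion. Lyapunov's theorem and $\E\xi_i^3=0$ give $(Z_n,Z_n^\sigma)\convd\mathcal N(0,\diag(\sigma_0^2J,2\sigma_0^4))$, and the limit follows.

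\head{Part (iii)}
The supremum in \eqref{eq.zn} is also at most $(1+z_n)\osc_n(1)$. By Lemma \ref{lem.max}(iii), $\osc_n(1)\to0$ and $|Z_n|=O(\ell_n)$ a.s. Both claims follow, using \eqref{eq.sigma} for the variance.
\end{proof}

\subsection{Proofs of Section \ref{sec:res}}\label{sec:proofs4}

\begin{proof}[Proof of Theorem \ref{th.res}]
Set
\[
U_n(s)=\frac{n^{1/4}M_n(s)}{\sigma_0\sqrt{f_0}},\qquad w_n(x)=U_n(s_n+x)-U_n(s_n).
\]
By Lemma \ref{lem.compare} and (B3), locally uniformly in $x$,
\begin{equation}\label{eq.Ww}
W_n(x)=-\sign(\gamma_0)\,\tau^{-1/2}w_n(\tau x)+O\big(|U_n(s_n)-U_n(s_n-)|+n^{-1/4}z_n\big).
\end{equation}
The map $w\mapsto\pm\tau^{-1/2}w(\tau\,\cdot)$ preserves the law of $W$ and maps $\cK$ onto itself. It suffices to study $w_n$ and the jump of $U_n$ at $s_n$.

\head{Part (i)}
The bound on $v_n$ is contained in Lemma \ref{lem.compare}. Let $B$ be a two-sided Brownian motion. The Gaussian process $U_n$ has the law of
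\[
s\mapsto B\big(\sqrt n\,[G_n(s)-G_n(0)]/f_0\big).
\]
By (B3), the time change converges locally uniformly to the identity. So $U_n\convd B$ in $D(\R)$.

Remove from $(Z_n,Z_n^\sigma)$ the terms with $\sqrt n(t_i-u_0)\in(-\log n,\log n]$. The removed part is centred with variance $O(\Omega_n)$. The remaining part is independent of $U_n$ restricted to $[-\log n,\log n]$. By Theorem \ref{th.mle}(ii),
\[
(\sqrt n(\hth-\theta_0),U_n)\convd(\zeta,B),\qquad\text{with $\zeta$ and $B$ independent.}
\]
In a Skorokhod representation the convergence of $U_n$ is locally uniform, because $B$ is continuous. There the jump of $U_n$ at $s_n$ tends to zero, and $w_n\to B(\zeta_2+\cdot)-B(\zeta_2)$ locally uniformly. Given $\zeta$, this limit is a two-sided Brownian motion. With \eqref{eq.Ww}, this proves (i).

\head{Part (ii), Step 1: compactness}
By Lemma \ref{lem.max}(iii) and (B3), there is a non-random $C_1$ such that a.s., for every rational $\delta\in(0,1]$ and all large $n$,
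\begin{equation}\label{eq.equi}
|U_n(s)-U_n(s')|\le C_1\sqrt\delta\,\ell_n\qquad(|s|,|s'|\le2b_n,\ |s-s'|\le\delta).
\end{equation}
By Theorem \ref{th.mle}(iii), $|s_n|\le z_n=O(\ell_n)$. It follows that $n^{1/4}v_n=O(\ell_n)$ and that the remainder in \eqref{eq.Ww} is $o(\ell_n)$. The functions $w_n/\ell_n$ vanish at $0$ and are asymptotically equicontinuous on compact sets. By the Arzel\`a--Ascoli argument they form a relatively compact sequence, whose limit points are continuous.

\head{Step 2: every limit point belongs to $\cK$}
Fix rationals $x_0<\cdots<x_m$ and rationals $a_1,\ldots,a_m$, not all zero. Let $\chi=\sum_ra_r\one_{(x_{r-1},x_r]}$. We show that a.s.
\begin{equation}\label{eq.upper}
\limsup_{n\to\infty}\ \ell_n^{-1}\sum_{r=1}^ma_r[w_n(x_r)-w_n(x_{r-1})]\le\|\chi\|_{L^2}.
\end{equation}
Fix a rational $\delta\in(0,1)$. Choose $q\in(1,1+\delta)$ with $(1-q^{-1/2})\max_r|x_r|\le\delta$, and let $N_j=\lfloor q^j\rfloor$. For $N_{j-1}<n\le N:=N_j$ we have $N/n\le q$. Put
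\[
p=\big\lfloor\sqrt N(\hu-u_0)/\delta\big\rfloor,\qquad y_r=(p\delta+x_r)\sqrt{n/N}.
\]
Then $|y_r-s_n-x_r|\le2\delta$, and $|p|\le\ell_N^2$ for large $n$. By \eqref{eq.equi}, the sum in \eqref{eq.upper} differs by at most $4C_1\sqrt\delta\,\ell_n\sum_r|a_r|$ from
\[
\sum_ra_r[U_n(y_r)-U_n(y_{r-1})]=\frac{T_{n,p}}{\sigma_0\sqrt{f_0}\,n^{1/4}},\qquad T_{n,p}=\sum_{i\le n}\xi_i\,\chi\big(\sqrt N(t_i-u_0)-p\delta\big).
\]
For fixed $N$ and $p$, the $T_{n,p}$ are partial sums of independent centred Gaussian variables. By (B3), the variance of $T_{N,p}$ is $\sigma_0^2f_0\sqrt N(\|\chi\|_{L^2}^2+o(1))$, uniformly in $|p|\le\ell_N^2$. L\'evy's inequality and a union bound give, for large $j$,
\[
\Prob\Big(\max_{|p|\le\ell_N^2}\max_{n\le N}T_{n,p}>(1+\delta)\,\sigma_0\sqrt{f_0}\,N^{1/4}\|\chi\|_{L^2}\,\ell_N\Big)\le2(2\ell_N^2+1)(\log N)^{-1-\delta}.
\]
This is $O(j^{-1-\delta}\log j)$, which is summable. The left-hand side of \eqref{eq.upper} is therefore a.s.\ at most $(1+\delta)^{5/4}\|\chi\|_{L^2}+4C_1\sqrt\delta\sum_r|a_r|$. Letting $\delta\to0$ proves \eqref{eq.upper}.

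Almost surely, \eqref{eq.upper} holds for all such $\chi$ at once. Let $w$ be a limit point of $w_n/\ell_n$. Optimising over the $a_r$ gives
\[
\sum_r\frac{[w(x_r)-w(x_{r-1})]^2}{x_r-x_{r-1}}\le1
\]
for rational $x_r$, and by continuity for all $x_r$. This is F.~Riesz's criterion for $w$ to be absolutely continuous with $\int(w')^2\le1$.

\head{Step 3: every element of $\cK$ is a limit point}
Fix $w\in\cK$ with $\alpha=\int(w')^2<1$, an integer $A\ge1$, and $\delta$ the inverse of a positive integer. Let $x_r=r\delta$ for $|r|\le A/\delta$, and $n_j=j^j$. Let $U_j^\circ$ be the part of $U_{n_j}$ that comes from the indices $i>n_{j-1}$.

By (B3), only $O(\sqrt{n_{j-1}})$ indices $i\le n_{j-1}$ satisfy $|t_i-u_0|\le A/\sqrt{n_j}$. So $U_{n_j}(x_r)-U_j^\circ(x_r)$ is centred Gaussian with variance $O(\sqrt{n_{j-1}/n_j})=O(j^{-1/2})$, and it tends to zero a.s. The $2A/\delta$ increments $U_j^\circ(x_r)-U_j^\circ(x_{r-1})$ are independent centred Gaussian variables, with variances tending to $\delta$.

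Let $E_j$ be the event that each of these increments is within $1$ of $\ell_{n_j}[w(x_r)-w(x_{r-1})]$. Since $\sum_r[w(x_r)-w(x_{r-1})]^2/\delta\le\alpha$, bounding the Gaussian densities from below gives
\[
\Prob(E_j)\ge\exp\big(-(\alpha+o(1))\,\ell_{n_j}^2/2\big)=(j\log j)^{-\alpha-o(1)}.
\]
These probabilities are not summable. Apply Lemma \ref{lem.blocks} with $\varepsilon=\delta/(4C_0)$. We have $\sup_{|s|\le A}|M_n(s)|\to0$ by \eqref{eq.equi}, and $|s_n|\le2C_0|Z_n|+o(1)$ by Theorem \ref{th.mle}(iii). So a.s., for infinitely many $j$, the event $E_j$ occurs and $|s_{n_j}|\le\delta$.

Along these values $n=n_j$ we have $U_n(x_r)/\ell_n\to w(x_r)$. For $|x-x_r|\le\delta$, \eqref{eq.equi} gives $|w_n(x)-U_n(x_r)|\le3C_1\sqrt\delta\,\ell_n$, while $|w(x)-w(x_r)|\le\sqrt\delta$. Hence
\[
\liminf_{n\to\infty}\ \sup_{|x|\le A}|w_n(x)/\ell_n-w(x)|\le(3C_1+1)\sqrt\delta\quad\text{a.s.}
\]
Letting $\delta\to0$ and $A\to\infty$ shows that $w$ is a.s.\ a limit point. Apply this to a countable family of such $w$ that is dense in $\cK$. The set of limit points is closed, so it contains $\cK$.
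\end{proof}

\section{Technical results}\label{sec:tech}

Assumption (B1) holds throughout this section, and all constants are non-random.

\begin{lemma}\label{lem.linear}
Let $\eta$ and $\bar\eta=(\bar\gamma,\bar u)$ range over a bounded subset of $\R\times[\underline u,\overline u]$, and put $y=\sqrt n(\eta-\bar\eta)$. Then $|\mu(\eta,t_i)-\mu(\bar\eta,t_i)|\le C|\eta-\bar\eta|$, and
\begin{gather}
\Big|\sum_{i=1}^n[\mu(\eta,t_i)-\mu(\bar\eta,t_i)]^2-y^\top J_n(\bar\eta)y\Big|\le C\big(n^{-1/2}|y|^3+|y|^2|F_n(u)-F_n(\bar u)|\big),\label{eq.quad}\\
|J_n(\eta)-J(\eta_0)|\le C\big(\|F_n-F\|_\infty+|F_n(u)-F_n(u_0)|+|\eta-\eta_0|\big).\label{eq.J}
\end{gather}
If $\bar\eta=\eta_0$, then
\begin{equation}\label{eq.noise}
\sum_{i=1}^n\xi_i[\mu(\eta,t_i)-\mu(\eta_0,t_i)]=y^\top Z_n+\frac{y_1y_2Z_{n,2}}{\gamma_0\sqrt n}-\gamma\int_0^{y_2}M_n(s)\ud s .
\end{equation}
\end{lemma}

\begin{proof}
We have the identity
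\begin{align*}
\mu(\eta,t)-\mu(\bar\eta,t)&=(\eta-\bar\eta)^\top g(\bar\eta,t)-(\gamma-\bar\gamma)(u-\bar u)\one\{t\le\bar u\}\\
&\quad-\gamma\int_{\bar u}^u\big[\one\{t\le v\}-\one\{t\le\bar u\}\big]\ud v .
\end{align*}
The integral is at most $|u-\bar u|$ in absolute value, and it vanishes unless $\min(u,\bar u)<t\le\max(u,\bar u)$. This gives the first bound. Squaring and summing gives \eqref{eq.quad}. Multiplying by $\xi_i$ and summing gives \eqref{eq.noise}. Up to powers of $\gamma$, the entries of $J_n(\eta)$ are $F_n(u)$ and
\[
\int(u-t)_+^j\ud F_n(t)=j\int_{\underline u}^u(u-t)^{j-1}F_n(t)\ud t,\qquad j=1,2,
\]
which gives \eqref{eq.J}.
\end{proof}

\begin{lemma}\label{lem.global}
Let $d_\eta(t)=\mu(\eta,t)-\mu(\eta_0,t)$. For large $n$ and all $\eta\in\R\times[\underline u,\overline u]$,
\begin{equation}\label{eq.ident}
\sum_{i=1}^nd_\eta(t_i)^2\ge cn\min(|\eta-\eta_0|^2,1).
\end{equation}
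Almost surely, for large $n$ and all such $\eta$,
\[
S_n(\eta)-S_n(\eta_0)\ge cn\min(|\eta-\eta_0|^2,1)-C\log n .
\]
\end{lemma}

\begin{proof}
By (B1) there are disjoint compact intervals $K_1<K_2$, with $u_1=\max K_2<u_0$, each of which contains at least $cn$ of $t_1,\ldots,t_n$ for large $n$. Let $x\in K_1$, $y\in K_2$ and $d=\max(|d_\eta(x)|,|d_\eta(y)|)$.

If $u\ge u_1$, then $d_\eta(t)=(\gamma-\gamma_0)t-(\gamma u-\gamma_0u_0)$ on $K_1\cup K_2$. So $|\gamma-\gamma_0|+|\gamma u-\gamma_0u_0|\le Cd$. Since $\gamma_0(u-u_0)=(\gamma u-\gamma_0u_0)-u(\gamma-\gamma_0)$, we get $|\eta-\eta_0|\le Cd$.

If $u<u_1$, put $\alpha_j=(u_j-y)/(u_j-x)\in[0,1]$ for $j=0,1$. Then $|\mu(\eta,y)|\le\alpha_1|\mu(\eta,x)|$, while $|\mu(\eta_0,y)|=\alpha_0|\mu(\eta_0,x)|$. Hence
\[
2d\ge(\alpha_0-\alpha_1)|\mu(\eta_0,x)|=\frac{|\gamma_0|(y-x)(u_0-u_1)}{u_1-x}\ge c .
\]
Summing over disjoint pairs of design points in $K_1\times K_2$ proves \eqref{eq.ident}.

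The vector $(d_\eta(t_i))_{i\le n}$ lies in the span of $(\one\{t_i\le u\})_i$, $(t_i\one\{t_i\le u\})_i$ and $(\mu(\eta_0,t_i))_i$. As $u$ varies, this gives at most $n+1$ non-random subspaces of dimension at most three. We have $\Prob(\chi_3^2>16\log n)\le2^{3/2}n^{-4}$. So a.s., for large $n$, the projection of $(\xi_i)_{i\le n}$ on each of these subspaces has squared norm at most $16\sigma_0^2\log n$. Then
\[
2\sum_i\xi_id_\eta(t_i)\le\frac12\sum_id_\eta(t_i)^2+32\sigma_0^2\log n,
\]
and \eqref{eq.Sdiff} concludes the proof.
\end{proof}

\begin{lemma}\label{lem.max}
\emph{(i)} Let $\mathcal I$ be a set of $m$ indices. For $x>0$, with $D$ ranging over all intervals,
\[
\Prob\Big(\max_n\max_D\Big|\sum_{i\in\mathcal I,\,i\le n}\xi_i\one\{t_i\in D\}\Big|>2x\Big)\le8\exp\Big(-\frac{x^2}{2\sigma_0^2m}\Big).
\]

\emph{(ii)} $\E m_n^2\le C\omega_n$ for large $n$.

\emph{(iii)} Almost surely, $|Z_n|=O(\ell_n)$. For each $\delta\in(0,1]$, a.s.\ for large $n$,
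\[
\osc_n(\delta)\le9\,\sigma_0\,\ell_N\,\omega_N(\delta)^{1/2},
\]
where $N$ is the power of two such that $N/2<n\le N$.
\end{lemma}

\begin{proof}
We use L\'evy's inequality: partial sums $T_1,\ldots,T_m$ of independent symmetric vectors in a normed space satisfy $\Prob(\max_j\|T_j\|>x)\le2\Prob(\|T_m\|>x)$ \citep[Proposition 2.3]{LT}.

(i) A sum over an interval is the difference of two sums over half-lines. Apply L\'evy's inequality in $n$, with the supremum over half-lines as the norm. Apply it again with the terms ordered by $t_i$. The Gaussian tail bound finishes the proof.

(ii) Doob's inequality on each side of $0$ gives $\E\sup_{|s|\le r}M_n(s)^2\le C\omega_n(1+r)$ for $r\le2b_n$. Splitting the range of $|s|$ dyadically gives $\E m_n^2\le C\omega_n\sum_{j\ge0}4^{-j}2^j$.

(iii) Each coordinate of $\sqrt nZ_n$ is a partial sum of independent centred Gaussian variables with bounded variances. L\'evy's inequality and the Borel--Cantelli lemma along $N=2^j$ give $|Z_n|=O(\ell_n)$.

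Next, $\sqrt n\osc_n(\delta)$ is a supremum of sums $|\sum_{i\le n}\xi_i\one\{t_i\in D\}|$ over intervals $D$ of length at most $\sqrt2\,\delta/\sqrt N$. For large $n$, each such $D$ is contained in one of the intervals
\[
D_p=u_0+N^{-1/2}\big(p\delta,(p+3)\delta\big],\qquad(|p|+3)\delta\le\log N .
\]
Each $D_p$ contains at most $3N\omega_N(\delta)$ of $t_1,\ldots,t_N$. There is nothing to prove for an empty $D_p$. For the others, apply (i) with $x=3\sigma_0\ell_N\sqrt{N\omega_N(\delta)}$, which gives a probability of at most $8(\log N)^{-3}$. The sum over $p$ is $O((\log N)^{-2})$, and this is summable along $N=2^j$. Finally, $2x/\sqrt n\le9\sigma_0\ell_N\omega_N(\delta)^{1/2}$.
\end{proof}

The last lemma uses the deletion device of \citet{Sylwester}, here to obtain independence.

\begin{lemma}\label{lem.blocks}
Let $n_j=j^j$ and $A,\varepsilon>0$. Let $E_j$ be an event determined by the $\xi_i$ with $n_{j-1}<i\le n_j$ and $\sqrt{n_j}(t_i-u_0)\in(-A,A]$. If $\sum_j\Prob(E_j)=\infty$, then a.s.\ there are infinitely many $j$ such that $E_j$ occurs and
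\[
|Z_{n_j}|\le\varepsilon+C\sup_{|s|\le A}|M_{n_j}(s)| .
\]
\end{lemma}

\begin{proof}
For $n=n_j$, split $Z_n$ into three parts. The terms with $\sqrt n(t_i-u_0)\in(-A,A]$ add up to
\[
\Big(-n^{-1/2}\int_{-A}^0[M_n(s)-M_n(-A)]\ud s,\ \ \gamma_0M_n(-A)\Big)^\top,
\]
whose norm is at most $C\sup_{|s|\le A}|M_n(s)|$. The other terms with $i\le n_{j-1}$ form a centred Gaussian vector with covariance $O(1/j)$, which tends to zero a.s.

The remaining part $Z_j^\circ$ is centred Gaussian with bounded covariance, so $\Prob(|Z_j^\circ|\le\varepsilon/2)\ge c$. It is independent of $E_j$. The events $E_j\cap\{|Z_j^\circ|\le\varepsilon/2\}$ depend on disjoint sets of errors, and their probabilities are not summable. The second Borel--Cantelli lemma concludes the proof.
\end{proof}

\end{document}
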